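# Throughput in Asynchronous Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bunn and Ostrovsky studied end-to-end routing with bounded buffers when an adversary chooses the one link that may be used in each round. They showed that the best competitive ratio for throughput in an $n$-node network is $\Theta(n)$. Their lower bound is proved on the complete graph. We ask how far the ratio can be improved when the adversary is confined to the links of a sparse graph. For store-and-forward protocols (no copying or coding) in their semi-asynchronous model, we prove the following.

- Every network of maximum degree $\Delta$, with buffers of at least $160\lceil\sqrt{n\Delta}\rceil$ packets, has a deterministic $O(\sqrt{n\Delta})$-competitive protocol with global control.
- For every $3\le\Delta<n$, some such network has optimal ratio $\Omega(\sqrt{n\Delta})$.
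- Having few links is not enough: on a star, the optimal ratio is $\Omega(n/\log^3 n)$.
- The ratio is at least $\sqrt n/\mathrm{polylog}\,n$ on the square grid, and on every bounded-degree network whose relay nodes form a connected graph of polylogarithmic diameter.

The lower bounds hold for every buffer size, and for randomized protocols with global control against an oblivious adversary. We leave open whether local control can attain the upper bound.

# 1 Introduction

A Sender wishes to stream packets to a Receiver through relays with bounded buffers. Links become available one at a time, in an order chosen by an adversary who need not ever connect the two. A protocol is judged by comparing the number of packets it delivers with the number it could have delivered had it known the order in advance.

Bunn and Ostrovsky [5] introduced this model as a baseline against which the value of further assumptions could be measured. They proved that an on-line protocol must lose a factor of order $n$, and that the Slide protocol loses no more. We measure the value of one such assumption: each node has only a few potential neighbors. The adversary keeps full control over whether and when each link is available.

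## 1.1 Previous Work

<u>End-to-End Communication</u>  Slide [1] forwards packets from fuller buffers to emptier ones. In [5] it is shown to be $4n$-competitive in the semi-asynchronous model, and a lower bound of $(n-2)/7$ is proved for deterministic protocols on the complete graph. Later papers by the same authors keep the ratio $O(n)$ in the presence of corrupt nodes [6, 7]. We know of no sublinear ratio for store-and-forward routing on general bounded-degree graphs in this model, and of no lower bound there that grows with $n$.

<u>Adversarial Queuing</u>  Awerbuch, Berenbrink, Brinkmann and Scheideler [3] analyze balancing towards a single receiver under adversarial topology changes. Their protocol avoids losses with buffers $O(n)$ times those of an optimal schedule. Other work keeps the links permanently available and lets the adversary choose the injections [2, 9, 12]. In that setting, Miller and Patt-Shamir [12] show that central control permits much smaller buffers on a line than the local downhill rule does.

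<u>Network Coding</u>  Haeupler, Kim and Médard [10] show that random linear coding with finite buffers delivers a batch in optimal time, with high probability, against a non-adaptive schedule. Like the analysis in [5], ours treats packets as objects that are moved. Our lower bounds say nothing about protocols that copy or combine them.

<u>Techniques</u>  Our first adversary is the cyclic adversary of [5], with coin flips in place of adaptive choices and groups in place of nodes. Lemma B.2 recasts the averaging over "families" in [5] as a convex minimization, and its contraction property is of a standard kind [8]. Appendix A uses the usual backward path for tandem queues with blocking, followed by a chaining argument in the spirit of Leighton and Shor [11]. The word "ferry" comes from delay-tolerant networking [13].

## 1.2 Motivation

The adversary of [5] repeatedly orders the nodes by load and connects nodes that are adjacent in this order. To do so, it must be able to connect any two nodes. On a sparse graph this strategy is unavailable, and it is not clear whether any large loss remains.

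Sparsity also gives the protocol a tool. Suppose it regrets not having used a link that has since disappeared. It can record the missed transfer as a debt and carry it out when the link returns. A node with few links has room for a large debt on each of them.

## 1.3 Our Results

We determine the worst-case value of a degree bound, up to a constant factor, for store-and-forward protocols with global control in the semi-asynchronous model.

**Theorem 1 (Informal)** *Some networks of maximum degree $\Delta\ge3$ force ratio $\Omega(\sqrt{n\Delta})$. Up to a factor $\log^3 n$, so do some trees, including the star.*

**Theorem 2 (Informal)** *With global control and buffers of size $\Omega(\sqrt{n\Delta})$, ratio $O(\sqrt{n\Delta})$ is achievable on every network of maximum degree $\Delta$.*

Thus, with global control, bounded degree lowers the worst-case ratio from $\Theta(n)$ to $\Theta(\sqrt n)$. Up to polylogarithmic factors, $\sqrt n$ is also the right answer on the grid and on bounded-degree networks of small diameter.

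The star shows that maximum degree cannot be replaced by average degree. It has $n-1$ links, and its only Sender–Receiver path has two hops. Even so, the $O(n)$ guarantee of Slide cannot be improved there by more than a factor $O(\log^3 n)$, under either local or global control.

# 2 The Model

The network is a connected graph $G$ with $n\ge 3$ nodes and maximum degree at most $\Delta<n$. The Sender $S$ has an unlimited supply of packets, and the Receiver $R$ absorbs the packets that reach it. Every other node is *internal*: it starts empty and holds at most $C$ packets.

We use the semi-asynchronous model of [5, Section 4]. A *schedule* $\mathcal A$ is a sequence of edges of $G$. In round $x$ the $x$-th edge is *honored*, and at most one packet crosses it in each direction. Protocols are *store-and-forward*: they may move or discard packets, but may not copy or combine them. Control information does not count towards $C$.

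An on-line protocol has *global control* if its decisions may depend on the whole past and on the current edge. It has *local control* if each node uses only what it has seen itself. Let $f^{\mathcal A}_{\mathcal P}(x)$ be the number of packets that protocol $\mathcal P$ delivers in the first $x$ rounds. Let $\mathrm{OPT}^{\mathcal A}(x)$ be the most that any off-line protocol delivers in those rounds.

**Definition 2.1.** A possibly randomized on-line protocol $\mathcal P$ is *$\lambda$-competitive* if there is a number $g$ such that, for all $\mathcal A$ and $x$,
$$\mathrm{OPT}^{\mathcal A}(x)\le\lambda\,\mathbb E\big[f^{\mathcal A}_{\mathcal P}(x)\big]+g .$$
We write $\rho(G,C)$ for the infimum of such $\lambda$ over randomized protocols with global control.

Always $\rho(G,C)\ge1$. A lower bound on $\rho$ also applies to deterministic protocols and to local control. All constants hidden in our asymptotic notation are absolute.

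**Theorem 2.2.** *For all $3\le\Delta<n$, there is a network $G$ with $n$ nodes and maximum degree at most $\Delta$ such that $\rho(G,C)\ge\frac14\sqrt{n\Delta}-2$ for every $C\ge1$.*

**Theorem 2.3.** *For every $C\ge1$:*

1. *If $G$ is a star with $S$ and $R$ among its leaves, then $\rho(G,C)=\Omega(n/\log^3n)$.*
2. *For all $3\le\Delta<n$, some $n$-node tree of maximum degree at most $\Delta$ has $\rho(G,C)=\Omega(\sqrt{n\Delta}/\log^3n)$.*
3. *If $G$ is a square grid with $S$ and $R$ at opposite corners, then $\rho(G,C)=\Omega(\sqrt n/\log^3n)$.*
4. *Suppose that the internal nodes induce a connected graph of diameter $d\ge1$, and that $S$ and $R$ each have an internal neighbor. Then $\rho(G,C)=\Omega\big(\sqrt{n/\Delta}\,/(d\log^3n)\big)$.*

**Theorem 2.4.** *Let $K=80\lceil\sqrt{n\Delta}\rceil$ and $C\ge2K$. On every network of maximum degree at most $\Delta$, there is a deterministic protocol $\mathcal P$ with global control that never discards a packet and satisfies, for all $\mathcal A$ and $x$,*
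$$\mathrm{OPT}^{\mathcal A}(x)\le480K\,f^{\mathcal A}_{\mathcal P}(x)+601\,nKC .$$

Section 3 treats the lower bounds and Section 4 the protocol. The longer proofs are in the appendices.

# 3 Optimal Competitive Ratio in Sparse Networks

Our adversaries choose a random schedule, independently of the protocol. Averaging Definition 2.1 over the schedule gives $\mathbb E[\mathrm{OPT}]\le\lambda\,\mathbb E[f_{\mathcal P}]+g$. It therefore suffices to compare these two expectations on arbitrarily long schedules.

## 3.1 Sessions and Prices

Let $U$ be a connected set of nodes. A *session on $U$* honors the edges of a spanning tree of $U$ in cyclic order, for $n^2C$ passes.

A session is long enough to do any one of the following: rearrange the loads in $U$ arbitrarily, fill nodes from $S$, or drain nodes into $R$. Indeed, one unit of load can be shifted along a path from a nonempty node $a$ to a non-full node $b$, using one move per edge and leaving the other loads unchanged. To see this, let $w$ follow $a$ on the path. If $w$ is not full, move a packet from $a$ to $w$ and recurse from $w$. If $w$ is full, recurse first and then move from $a$ to $w$. At most $nC$ such shifts are needed, each taking at most $n$ passes.

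We bound on-line protocols by assigning prices to nodes. Write $y^+=\max(y,0)$.

**Lemma 3.1.** *Consider a random sequence of sessions $1,\dots,T$, and let $\mathcal F_t$ denote the coins the adversary tosses before session $t$. Suppose that $\mathcal F_t$ determines session $t$ and prices $\pi_t(u)\in[0,1]$. Suppose also that $\pi_t(S)=1$, that $\pi_t(R)=0$, and that $\pi_t$ is constant on the nodes of session $t$. Then the expected number of packets delivered by any on-line protocol is at most*
$$C\sum_{t<T}\ \sum_{u\text{ internal}}\mathbb E\Big[\big(\mathbb E[\pi_t(u)-\pi_{t+1}(u)\mid\mathcal F_t]\big)^+\Big].$$

*Proof.* Give a packet stored at $u$ the value $1-\pi_t(u)$, and give a delivered packet the value $1$. The total value starts at zero and is always at least the number of packets delivered.

The total cannot increase during a session, because packets enter with value $0$ and move only between nodes of equal price. Between sessions $t$ and $t+1$ it changes by $\sum_u z_t(u)\big(\pi_t(u)-\pi_{t+1}(u)\big)$, where $z_t(u)\in[0,C]$ is the load of $u$ after session $t$. This load is determined by $\mathcal F_t$ and the protocol's own coins, which are independent of the adversary's. Condition on both and take expectations. ∎

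## 3.2 Proof of Theorem 2.2

Set
$$\ell=\lceil\sqrt{n/\Delta}\,\rceil,\qquad k=\min\{\lfloor n/\ell\rfloor,\ (\Delta-2)\ell\}-2. \tag{1}$$
Since $\ell\le2\sqrt{n/\Delta}$ and $\Delta-2\ge\Delta/3$, we have $k\ge\frac14\sqrt{n\Delta}-2$. We show that $\rho\ge k$, and may assume $k\ge2$.

**The network.** Take $k+2$ disjoint paths of $\ell$ nodes each, called *groups*. Join every two groups by an edge. Since $k+1\le(\Delta-2)\ell$, this can be done with at most $\Delta-2$ new edges at each node. Attach any leftover nodes as a path hanging from the end of a group. They are never used and have price $0$. Put $S$ and $R$ in different groups.

**The schedule.** Arrange the groups in *slots* $0,\dots,k+1$, with the group of $S$ in slot $0$ and the group of $R$ in slot $k+1$. A *cycle* consists of sessions $0,\dots,k$, where session $i$ is on the two groups in slots $i$ and $i+1$. After session $i$, for $1\le i\le k-1$, the adversary exchanges these two groups with probability $1/2$. Cycles are repeated.

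**Off-line.** Fill the group in slot $1$ during session $0$. In session $i$, for $1\le i\le k-1$, move all packets to the group that is about to occupy slot $i+1$. Deliver them in session $k$. This yields $\ell C$ packets per cycle.

**On-line.** Let $c_i=1-i/k$. During session $i$, give the group in slot $j$ the price $c_j$ if $j\in\{0,i\}$, and the price $c_{j-1}$ otherwise. The hypotheses of Lemma 3.1 hold, and prices change only as follows.

- After session $0$, the price of the group in slot $1$ falls by $1/k$.
- After session $i$, for $1\le i\le k-1$, each of its two groups goes from $c_i$ to $c_{i-1}$ or $c_{i+1}$ with equal probability. The expected change is zero.
- After session $k$, the price of the group in slot $k$ rises.

Hence an on-line protocol delivers at most $\ell C/k$ packets per cycle in expectation. ∎

## 3.3 Stars, Trees and Networks of Small Diameter

The preceding adversary needs an edge between every two groups. The next one needs a single group adjacent to all the others.

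**Definition 3.2.** A *$k$-ferry* in $G$ consists of disjoint connected sets of nodes $F,A_0,\dots,A_k$ such that:

- $S\in A_0$ and $R\in A_k$;
- every $A_i$ is adjacent to $F$;
- $|A_i|\ge|F|$ for $0<i<k$.

We call $F$ the *ferry* and the sets $A_i$ the *stations*.

**Theorem 3.3.** *If $G$ contains a $k$-ferry with $k\ge2$, then $\rho(G,C)=\Omega(k/\log^3k)$ for every $C\ge1$.*

*Proof.* We may assume that $k$ is large. Let $T=k^3$. Let $X_0=0,X_1,\dots,X_T$ be a simple random walk on $\{0,\dots,k\}$ that always steps from $0$ to $1$ and from $k$ to $k-1$. A *phase* consists of sessions on $F\cup A_{X_t}$ for $t=0,\dots,T$. The adversary repeats independent phases.

Give $A_i$ the fixed price $1-i/k$, give $F$ the price $1-X_t/k$, and give all other nodes the price $0$. The price of $F$ has a positive expected fall only when $X_t=0$ and $t<T$, and that fall is $1/k$. Let $N$ be the number of such times in a phase.

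The expected increment of $(k-X_t)^2$ is $1-2k$ when $X_t=0$, and is $1$ otherwise. Therefore $2k\,\mathbb E[N]\le T+k^2$, and so $\mathbb E[N]\le k^2$. By Lemma 3.1, an on-line protocol delivers at most $k|F|C$ packets per phase in expectation.

An off-line protocol knows which way the ferry will go next, so it can load the ferry only for steps towards $R$. Theorem A.1 shows that it delivers $\Omega(k^2/\log^3k)\cdot|F|C$ packets per phase in expectation. Dividing the two bounds proves the theorem. ∎

*Proof of Theorem 2.3.* In each part we exhibit a ferry. When its parameter $k$ is bounded by a constant, the claim follows from $\rho\ge1$.

1. Let $F$ be the center and let the leaves be the stations. Then $k=n-2$.

2. Take $\ell$ and $k$ from (1). Let $F,A_0,\dots,A_k$ be paths of $\ell$ nodes. Join each $A_i$ to $F$ by one edge, using at most $\Delta-2$ such edges at each node. Attach leftover nodes as before.

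3. Let $A_0$ and $A_k$ be the first and last columns. Let $F$ be the rest of the top row. The remaining stations are the other columns without their top nodes. Then $k=\sqrt n-1$.

4. Let $n'=n-2$, $q=\lfloor\sqrt{n'/\Delta}/(d+1)\rfloor$ and $m=q(d+1)$, and assume $q\ge3$. Take a breadth-first tree on the internal nodes. Call a node *heavy* if its subtree has at least $m$ nodes. Let $h$ be the number of heavy nodes with no heavy child. These $h$ nodes have disjoint subtrees.

   There are at most $h(d+1)$ heavy nodes. Every other node lies in a subtree of fewer than $m$ nodes that hangs from a heavy node. Hence $n'\le h(d+1)\Delta m$, which gives $h\ge q$.

   Fix internal neighbors $s'$ of $S$ and $r'$ of $R$. Among the $h$ disjoint subtrees, choose $q-2$ that contain neither $s'$ nor $r'$. These subtrees, together with $\{S\}$ and $\{R\}$, are the stations. Let $F$ be the union of the tree paths from the root to $s'$, to $r'$, and to the parent of each chosen subtree. Then $F$ is connected, avoids the stations, and has at most $m$ nodes. This is a $(q-1)$-ferry. ∎

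# 4 Optimal On-line Global Control Protocol

Slide loses a factor $n$ because the adversary can arrange the nodes in a staircase of $n$ almost equal loads. Our protocol gathers nodes into connected clusters of about $\ell$ nodes and keeps each cluster level, so that in effect the staircase has only $n/\ell$ steps.

Keeping a cluster level requires transfers over edges that are not currently honored. These transfers are recorded as debts, which take up $O(\ell\Delta)$ blocks of memory at each node. Equating $n/\ell$ with $\ell\Delta$ gives the ratio $\sqrt{n\Delta}$.

## 4.1 Description of the Protocol

Set
$$\ell=\lceil\sqrt{n/\Delta}\,\rceil,\qquad\tau=\lfloor C/(2K)\rfloor,\qquad s=2\ell\tau .$$
Since $C\ge2K$ and $8\ell\Delta\le K$, we have
$$C/\tau\le4K,\qquad4s\Delta\le K\tau\le C/2. \tag{2}$$

**State.** The protocol maintains three things.

- Each internal node $u$ has a *level* $p_u\in\{0,\dots,K\}$, initially $0$. The levels $p_S=K$ and $p_R=0$ never change.
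- Each edge has a *debt*, initially $0$. This is a number of items that are due to cross it in a specified direction. Debts in opposite directions cancel.
- The internal nodes are partitioned into *clusters*, initially singletons. Each cluster has a spanning tree made of edges of $G$, and a *count*, initially $0$.

**Moves.** A *move* from $a$ to $b$ along a path lowers $p_a$ by one and raises $p_b$ by one, except that the levels of $S$ and $R$ stay fixed. It also adds $\tau$ to the debt of each edge of the path, directed towards $b$. A move transmits nothing by itself. Moves are made only when $p_a\ge p_b+2$, so all levels stay in range.

**Rounds.** When an edge with nonzero debt is honored, one item crosses it in the direction of the debt, and the debt shrinks by one. An item is either a packet or a *phantom*. Each internal node starts with $2s\Delta$ phantoms, and sending a phantom means sending nothing. The Sender always sends packets.

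**Meetings.** Every $s$-th time an edge $uv$ is honored, the protocol holds a *meeting* on it at the end of the round. The meeting is *flat* if $|p_u-p_v|\le1$, and *steep* otherwise. It has three steps.

1. Suppose the meeting is flat, and $u$ and $v$ are internal nodes in different clusters that both have fewer than $\ell$ nodes. Then merge the two clusters, join their trees by $uv$, and add their counts.
2. If the meeting is steep, make one move along $uv$, from the higher end to the lower.
3. Treat each cluster $A$ that contains $u$ or $v$ as follows. While its count is less than $|A|$ and two of its levels differ by at least $2$, make a move along its tree from a highest node to a lowest node, and add one to its count. If the count reaches $|A|$, *dissolve* $A$ into singletons with count $0$.

By induction, between meetings each cluster has at most $2\ell-1$ nodes, its count is less than its size, and its levels differ by at most $1$.

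The state depends only on the sequence of honored edges. Global control is therefore used only to make that sequence known to the nodes.

## 4.2 Competitive Analysis of the Protocol

Fix a schedule and a round $x$. Let $1,\dots,T$ number the meetings held so far, with meeting $t$ on the edge $u_tv_t$. The *drop* of a move from $a$ to $b$ is $p_a-p_b-1\ge1$, computed before the move. Let $\Gamma$ be the sum of all drops, and let $D$ be the number of moves into $R$.

**Lemma 4.1.** *The protocol never sends from an empty node or overfills a buffer, and $f^{\mathcal A}_{\mathcal P}(x)\ge\tau D-nC$.*

*Proof.* See Appendix B.1.

**Lemma 4.2.** $\Gamma\le K(D+nK)$.

*Proof.* Let $\Phi=\sum_u p_u(p_u+1)/2$, summed over internal nodes. The drop of a move equals the resulting decrease in $\Phi$, plus $K$ if the move leaves $S$, minus $1$ if it enters $R$. Since $\Phi$ starts at zero and is nonnegative, $\Gamma$ is at most $K$ times the number of moves out of $S$. That number is $D$ plus the sum of the final internal levels, which is at most $D+nK$. ∎

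The main step is to construct prices, now with hindsight, that limit the off-line protocol.

**Lemma 4.3.** *There are prices $\pi_t(u)\in[0,K/2]$, with $\pi_t(S)=K/2$ and $\pi_t(R)=0$, such that*
$$\sum_{t\le T}|\pi_t(u_t)-\pi_t(v_t)|\le14\,\Gamma,\qquad\sum_{t<T}\sum_u|\pi_{t+1}(u)-\pi_t(u)|\le29\,\Gamma .$$

*Proof.* See Appendices B.2–B.4.

*Proof of Theorem 2.4.* If $T=0$, then $\mathrm{OPT}^{\mathcal A}(x)\le s\Delta\le C$, so assume $T\ge1$. Take an optimal off-line protocol that inserts only packets it delivers by round $x$.

Let $g_t$ be the net number of packets it sends from $u_t$ to $v_t$ during the $s$ uses of that edge that end with meeting $t$. Then $|g_t|\le s$. Let $h_u(t)$ be the net inflow to $u$ recorded by $g_1,\dots,g_t$.

On each edge, fewer than $s$ uses have occurred since its latest meeting. So $h_u(t)$ is within $s\Delta\le C/8$ of the true net inflow to $u$ at meeting $t$, and $h_u(T)$ is within $C/8$ of the true net inflow at round $x$. For internal $u$ this gives
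$$|h_u(t)|\le2C,\qquad|h_u(T)|\le C/8,$$
and at the Sender it gives $-h_S(T)\ge\mathrm{OPT}^{\mathcal A}(x)-C/8$.

Summation by parts yields
$$\sum_{t\le T}g_t\big(\pi_t(u_t)-\pi_t(v_t)\big)=-\sum_u\pi_T(u)h_u(T)+\sum_{t<T}\sum_uh_u(t)\big(\pi_{t+1}(u)-\pi_t(u)\big).$$
The prices of $S$ and $R$ are constant, so only internal nodes contribute to the last sum. Isolating the term for $S$ and applying Lemma 4.3, we obtain
$$\frac K2\Big(\mathrm{OPT}^{\mathcal A}(x)-\frac C8\Big)\le14s\Gamma+58C\Gamma+\frac K2\cdot\frac{(n-2)C}8 .$$
Since $14s\le2C$, Lemma 4.2 now gives
$$\mathrm{OPT}^{\mathcal A}(x)\le\frac{120\,C\,\Gamma}K+nC\le120\,C(D+nK)+nC .$$
Finally, Lemma 4.1 and (2) give $CD\le4K\big(f^{\mathcal A}_{\mathcal P}(x)+nC\big)$. The theorem follows. ∎

# 5 Conclusion

For semi-asynchronous store-and-forward routing with global control and buffers of at least $160\lceil\sqrt{n\Delta}\rceil$ packets, the worst-case competitive ratio on networks of maximum degree $\Delta\ge3$ is $\Theta(\sqrt{n\Delta})$. A degree bound thus improves the ratio of [5], but only as far as $\sqrt n$. A single node of high degree can restore almost the whole linear loss.

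We have not resolved two questions. The first is the ratio under local control: on bounded-degree networks it lies between the $\Omega(\sqrt n)$ proved here and the $O(n)$ of Slide. The second is the exact power of $\log n$, if any, in the ratio for the star.

# References

[1] Y. Afek, B. Awerbuch, E. Gafni, Y. Mansour, A. Rosén and N. Shavit. Slide—the key to polynomial end-to-end communication. *J. Algorithms* 22:158–186, 1997.

[2] W. Aiello, E. Kushilevitz, R. Ostrovsky and A. Rosén. Dynamic routing on networks with fixed-size buffers. *SODA*, 2003.

[3] B. Awerbuch, P. Berenbrink, A. Brinkmann and C. Scheideler. Simple routing strategies for adversarial systems. *FOCS*, 2001.

[4] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[5] P. Bunn and R. Ostrovsky. Throughput in asynchronous networks. arXiv:0910.4572, 2009.

[6] P. Bunn and R. Ostrovsky. Throughput-optimal routing in unreliable networks. Cryptology ePrint Archive, Report 2010/231.

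[7] P. Bunn and R. Ostrovsky. Secure end-to-end communication with optimal throughput in unreliable networks. arXiv:1304.2454, 2013.

[8] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78, 1980.

[9] G. Even and M. Medina. Online packet-routing in grids with bounded buffers. arXiv:1407.4498, 2014.

[10] B. Haeupler, M. Kim and M. Médard. Optimality of network coding in packet networks. arXiv:1102.3569, 2011.

[11] T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9, 1989.

[12] A. Miller and B. Patt-Shamir. Buffer size for routing limited-rate adversarial traffic. arXiv:1707.03856, 2017.

[13] W. Zhao, M. Ammar and E. Zegura. A message ferrying approach for data delivery in sparse mobile ad hoc networks. *MobiHoc*, 2004.

# Appendix

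## A Formal Proof of the Off-line Throughput of a Ferry

Consider one phase of the schedule in Theorem 3.3, with $T=k^3$. For $1\le b\le k$, say that step $t$ *crosses $b$* if $X_{t-1}=b-1$ and $X_t=b$. For an interval $I\subseteq\{1,\dots,T\}$, let $N_b(I)$ be the number of steps in $I$ that cross $b$.

A *load* is a set of $|F|C$ packets. We use the following off-line protocol. Each station $A_1,\dots,A_{k-1}$ holds at most one load. Station $A_0$ can always supply a load, and $A_k$ can always accept one. When a step crosses $b$, the ferry carries a load from $A_{b-1}$ to $A_b$, provided that $A_{b-1}$ has one and $A_b$ has room. On all other steps the ferry is empty.

Let $L$ be the number of loads delivered in the phase. Loads that would not be delivered are simply not inserted, so every phase starts with an empty network.

**Theorem A.1.** *For large $k$, with probability at least $1-2/k^2$, we have $L=\Omega(k^2/\log^3k)$.*

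Set $J=\lceil\log_2T\rceil$, $\varepsilon=1/J$ and $B=40J\ln k$. We first show that nearby positions are crossed almost equally often.

**Lemma A.2.** *With probability at least $1-2/k^2$, for all intervals $I$ and all $a,b\in\{1,\dots,k\}$,*
$$N_b(I)\le(1+\varepsilon)N_a(I)+B|a-b|. \tag{3}$$

*Proof.* Fix $a\ne b$, and let $\mu=|a-b|+1\le2|a-b|$. Continue the walk forever, and list in order the steps that cross $a$ or $b$. Write $a'=\min(a,b)$ and $b'=\max(a,b)$.

After a crossing of $a'$, the next listed step crosses $b'$ exactly when the walk, started at $a'$, reaches $b'$ before $a'-1$. After a crossing of $b'$, the walk first returns to $b'-1$. The next listed step then crosses $a'$ exactly when the walk reaches $a'-1$ before $b'$. By the gambler's ruin formula, both events have probability $1/\mu$. So the list consists of alternating runs whose lengths are independent geometric variables of mean $\mu$. For such a variable $G$ and any real $y<1/\mu$,
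$$\mathbb E\,e^{yG}=\frac1{1-\mu(1-e^{-y})}\le\frac1{1-\mu y}.$$

Suppose $N_b(I)>0$. The crossings of $b$ in $I$ meet $m+1$ consecutive $b$-runs for some $m\ge0$. Let their lengths be $G_0,\dots,G_m$. The $m$ runs between them, of lengths $G'_1,\dots,G'_m$, lie entirely in $I$. Hence
$$N_b(I)-(1+\varepsilon)N_a(I)\le Z:=G_0+\sum_{i=1}^m\big(G_i-(1+\varepsilon)G'_i\big).$$

Fix the index of the first run and the number $m$, and put $y=\varepsilon/(2\mu)$. Since $(1-\frac\varepsilon2)\big(1+\frac{(1+\varepsilon)\varepsilon}2\big)\ge1$, we have $\mathbb E\,e^{yZ}\le2$. Therefore
$$\Pr\big[Z>B|a-b|\big]\le2e^{-\varepsilon B/4}=2k^{-10}.$$
There are at most $k^2T^2=k^8$ choices of $a$, $b$, the first run and $m$. A union bound completes the proof. ∎

For a sequence $\theta=(\theta_1,\dots,\theta_T)$ in $\{1,\dots,k\}$, let $H(\theta)$ be the number of steps $t$ that cross $\theta_t$. Let $Q(\theta)$ be the number of $t\ge2$ with $\theta_t\ne\theta_{t-1}$. The next lemma follows the bottleneck of the protocol backwards in time.

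**Lemma A.3.** *There is a sequence $\theta$ with $|\theta_t-\theta_{t-1}|\le1$ for all $t$, and with $Q(\theta)\le H(\theta)\le2L+k$.*

*Proof.* Let $Y_b(t)$ be the number of loads carried across $b$ in the first $t$ steps, counting also those that are not eventually delivered. For $0<b<k$, station $A_b$ holds $Y_b-Y_{b+1}$ loads.

Put $\theta_T=k$. For $t=T,\dots,1$, define $\theta_{t-1}$ from $b=\theta_t$ by the first case that applies:

1. If step $t$ does not cross $b$, set $\theta_{t-1}=b$.
2. If it crosses $b$ and carries a load, set $\theta_{t-1}=b$.
3. If it crosses $b$ and $A_{b-1}$ is empty, set $\theta_{t-1}=b-1$.
4. If it crosses $b$ and $A_b$ is occupied, set $\theta_{t-1}=b+1$.

The difference $Y_{\theta_t}(t)-Y_{\theta_{t-1}}(t-1)$ is $1$ in cases 2 and 4, and is $0$ otherwise. Let $n_i$ be the number of times case $i$ occurs. Then $L=n_2+n_4$, and $n_3-n_4=k-\theta_0\le k$. Hence
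$$Q(\theta)\le n_3+n_4\le H(\theta)=n_2+n_3+n_4\le2L+k.\qquad∎$$

*Proof of Theorem A.1.* Assume (3), take $\theta$ from Lemma A.3, and write $Q=Q(\theta)$. Number the maximal intervals on which $\theta$ is constant by $0,\dots,Q$.

For $0\le j\le J$, define a coarser sequence $\theta^j$. On interval $i$, it takes the value that $\theta$ takes on interval $2^j\lfloor i/2^j\rfloor$. Thus $\theta^0=\theta$. Since $Q<T\le2^J$, the sequence $\theta^J$ is constant.

The sequences $\theta^j$ and $\theta^{j+1}$ can differ only on blocks of at most $2^j$ consecutive intervals that begin at an odd multiple of $2^j$. There are at most $Q/2^j$ such blocks. On each block both sequences are constant, and their values differ by at most $2^j$. Applying (3) to every block gives
$$H(\theta^{j+1})\le(1+\varepsilon)H(\theta^j)+BQ .$$
Since $(1+\varepsilon)^J\le e$ and $Q\le H(\theta)$, it follows that
$$H(\theta^J)\le e(1+JB)H(\theta)\le e(1+JB)(2L+k).$$

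At least $T/2$ steps of the walk increase $X$, so some position is crossed at least $k^2/2$ times. Comparing this position with the constant value of $\theta^J$ by (3), we get $k^2/2\le2H(\theta^J)+Bk$. Hence $H(\theta^J)\ge k^2/5$ for large $k$. Since $JB=O(\log^3k)$, the theorem follows. ∎

## B Rigorous Proof of the Competitive Ratio

### B.1 Debts and Memory

*Proof of Lemma 4.1.* Fix an edge $e$. A *period* of $e$ runs from just before one meeting on $e$ to just before the next, so $e$ is honored $s$ times in each period. No debt is placed on $e$ before its first meeting.

The edge $e$ can enter a cluster's tree only at a meeting on $e$. Within one period, it therefore belongs to the trees of a single chain of growing clusters, until that chain is dissolved. Every move along these trees increases the chain's count, which never exceeds $2\ell-1$. Step 2 contributes at most one more move across $e$. So the amounts added to the debt of $e$ during one period total at most $2\ell\tau=s$ in absolute value.

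We claim that the debt is at most $s$ at the start of every period. Suppose this holds for one period.

- If the debt is zero at some moment of the period, then it is at most $s$ for the rest of the period.
- Otherwise all $s$ uses of $e$ reduce it, and it ends the period no larger than it began.

This proves the claim. It follows that no debt ever exceeds $2s$.

The number of items at an internal node $u$ always equals
$$2s\Delta+\tau p_u+(\text{debts directed out of }u)-(\text{debts directed into }u).$$
Indeed, this holds initially, moves leave the expression unchanged, and transmissions change both quantities equally. The expression lies in $[0,\,4s\Delta+\tau K]$, which is contained in $[0,C]$ by (2). So every transmission is feasible.

Finally, $R$ has received $\tau D$ items, less outstanding debts of at most $2s\Delta$. At most $2s\Delta(n-2)$ of these items are phantoms. Since $2s\Delta\le C$, the bound follows. ∎

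### B.2 Reference Levels

Let $M\le\Gamma$ be the number of moves. Let $p_u(t)$ be the level of $u$ at the start of meeting $t$. Let $\Pi_t$ be the partition into clusters after Step 1 of meeting $t$. Within a cluster of $\Pi_t$, the levels $p_u(t)$ differ by at most $3$.

We assign each cluster one representative level. Choosing these backwards in time avoids any cost for merges.

**Lemma B.1.** *There are integers $r_u(t)$, for internal $u$ and $1\le t\le T$, such that:*

1. *$r_u(t)$ is constant on each cluster of $\Pi_t$;*
2. *$|r_u(t)-p_u(t)|\le6$;*
3. *$\sum_{t<T}\sum_u|r_u(t+1)-r_u(t)|\le29M$.*

*Proof.* To *reset* a cluster $A\in\Pi_t$ means to set $r_u(t)=\min_{v\in A}p_v(t)$ for all $u\in A$. This makes $|r_u(t)-p_u(t)|\le3$. Reset every cluster of $\Pi_T$. Then, for $t=T-1,\dots,1$, treat each $A\in\Pi_t$ as follows.

- If $A$ is dissolved in meeting $t$, reset it.
- Otherwise $A$ is contained in a cluster of $\Pi_{t+1}$, so its nodes share a value $r$ at time $t+1$. Keep this value if $|r-p_v(t)|\le6$ for all $v\in A$. If not, reset $A$, and call the reset *forced*.

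Statements 1 and 2 hold by construction. For Statement 3, we count the pairs $(u,t)$ with $t<T$ at which the cluster of $u$ is reset.

A dissolved cluster $A$ has count $|A|$, and each move contributes to the count of at most one dissolved cluster. So dissolutions account for at most $M$ pairs.

At a forced reset, some $v\in A$ has $|r-p_v(t)|\ge7$. Hence every $u\in A$ has $|r-p_u(t)|\ge4$. Let $t'$ be the first time after $t$ at which the cluster of $u$ is reset. Then $r=r_u(t')$ is within $3$ of $p_u(t')$, so the level of $u$ changed during meetings $t,\dots,t'-1$. For a fixed $u$, these ranges of meetings are disjoint. Each move changes at most two levels, so forced resets account for at most $2M$ pairs.

At each of these at most $3M$ pairs,
$$|r_u(t)-r_u(t+1)|\le3+|p_u(t)-p_u(t+1)|+6 .$$
At all other pairs the difference is zero. The total is at most $27M+2M$. ∎

### B.3 Smoothing

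Reference levels agree within a cluster. We also need a large cluster to have the same price as every node of nearly the same level.

Fix $\beta>0$. For a real vector $r$ indexed by the internal nodes, let $\Lambda(r)$ be the unique minimizer $y$ of
$$\frac12\sum_u(y_u-r_u)^2+\beta\sum_{\{u,w\}}|y_u-y_w| .$$
The second sum is over all pairs of internal nodes, whether or not they are adjacent in $G$.

**Lemma B.2.** *Let $y=\Lambda(r)$ and $y'=\Lambda(r')$.*

1. *$|y_u-r_u|\le\beta n$.*
2. *$|y_u-y_v|\le|r_u-r_v|$.*
3. *If $r$ equals $r_0$ on a nonempty set $A$, and $|r_v-r_0|\le\beta|A|$, then $y_v=y_u$ for all $u\in A$.*
4. *$\sum_u|y_u-y'_u|\le\sum_u|r_u-r'_u|$.*

*Proof.* The optimality conditions for this convex problem (see e.g. [4]) give numbers $\sigma_{uw}=-\sigma_{wu}\in[-1,1]$ such that $\sigma_{uw}=1$ whenever $y_u>y_w$, and
$$r_u=y_u+\beta\sum_w\sigma_{uw}. \tag{4}$$
Statement 1 is immediate.

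If $y_u>y_v$, then for every $w$ either $y_u>y_w$ or $y_v<y_w$. In both cases $\sigma_{uw}\ge\sigma_{vw}$. By (4), $r_u-r_v\ge y_u-y_v$, which proves Statement 2.

For Statement 3, note that by Statement 2 the vector $y$ has a single value $y_0$ on $A$. Suppose $y_v>y_0$; the other case is symmetric. For each $u\in A$, (4) gives
$$r_v-r_0>\beta\sum_w(\sigma_{vw}-\sigma_{uw})\ge\beta\sum_{w\in A}(1-\sigma_{uw}).$$
Average over $u\in A$. By antisymmetry, $\sum_{u,w\in A}\sigma_{uw}=0$. Hence $r_v-r_0>\beta|A|$, a contradiction.

For Statement 4, let $U=\{u:y_u>y'_u\}$, and let $\sigma'$ correspond to $y'$. For $u\in U$ and $w\notin U$ we have $y_u-y_w>y'_u-y'_w$, so $\sigma_{uw}\ge\sigma'_{uw}$. Sum (4) over $U$ for both vectors. The terms with both indices in $U$ cancel, leaving
$$\sum_{u\in U}(y_u-y'_u)\le\sum_{u\in U}(r_u-r'_u).$$
Adding the symmetric inequality for $\{u:y_u<y'_u\}$ completes the proof. ∎

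### B.4 Construction of the Prices

*Proof of Lemma 4.3.* Take $\beta=13/\ell$. Then
$$\beta n+7\le13\sqrt{n\Delta}+7\le K/4 .$$
For internal $u$, let $\pi_t(u)$ be the point of $[0,K/2]$ nearest to $\Lambda(r(t))_u-K/4$. Set $\pi_t(S)=K/2$ and $\pi_t(R)=0$.

Taking the nearest point of an interval does not increase distances. So Lemmas B.2(4) and B.1(3) bound the total change in prices by $29M\le29\Gamma$. This is the second inequality of the lemma.

For the first inequality, fix a meeting on $uv$ and suppress $t$. By Lemma B.2(1), every internal node $w$ satisfies
$$\pi(S)-\pi(w)\le(K-7-r_w)^+,\qquad\pi(w)-\pi(R)\le(r_w-7)^+. \tag{5}$$
Put $r_S=K$ and $r_R=0$. Then (5) and Lemma B.2(2) give $|\pi(u)-\pi(v)|\le|r_u-r_v|$ for all pairs of nodes.

Suppose the meeting is steep, with level difference $\gamma\ge2$. Then
$$|\pi(u)-\pi(v)|\le\gamma+12\le14(\gamma-1),$$
which is $14$ times the drop of the move made in Step 2.

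Suppose instead that the meeting is flat. We show that $\pi(u)=\pi(v)$ in each of the three possible cases.

- *One endpoint is $S$ or $R$.* The other endpoint is then internal, with reference level at least $K-7$ or at most $7$, respectively. Apply (5).
- *Both endpoints lie in one cluster of $\Pi_t$.* Then $r_u=r_v$.
- *The endpoints lie in different clusters of $\Pi_t$.* Step 1 did not merge these clusters, so one of them has at least $\ell$ nodes. Say it is the cluster $A$ of $u$. Then $|r_v-r_u|\le13\le\beta|A|$, and Lemma B.2(3) applies.

Flat meetings therefore contribute nothing to the sum, and steep meetings contribute at most $14\Gamma$. ∎
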